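# Sparse Linear Complementarity Problems with Few Unbalanced Rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider 2-LCP, the linear complementarity problem whose matrix has at most two nonzero entries in each row. Call a row unbalanced if it has two nonzero entries of the same sign. Sumita, Kakimura and Makino proved that 2-LCP is NP-hard, but polynomially solvable when no row is unbalanced. We show that a single unbalanced row makes it strongly NP-hard. In contrast, if all unbalanced rows share a variable and their constant terms are independently perturbed by noise of inverse polynomial magnitude, then it can be solved exactly in expected polynomial time. Under the randomized strong exponential time hypothesis, this fails for two unbalanced rows with no common variable. We also show that, for $\{0,\pm1\}$-matrices with $k$ unbalanced rows, the problem is NP-hard and pseudo-polynomially solvable for each fixed $k\ge1$, and W[P]-complete in $k$ when the constant terms are written in unary.

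## 1 Introduction

For $M\in\mathbb{Q}^{n\times n}$ and $q\in\mathbb{Q}^n$, the *linear complementarity problem* $\mathrm{LCP}(M,q)$ asks for a vector $z\in\mathbb{R}^n$ with

$$z\ge0,\qquad Mz+q\ge0,\qquad z^\top(Mz+q)=0. \tag{1}$$

The number $n$ is the *order* of the instance, and $L$ denotes its encoding length. Deciding whether (1) has a solution is NP-complete [3]. We refer to Cottle, Pang and Stone [4] for the general theory.

Sumita, Kakimura and Makino [13] studied *2-LCP*, in which every row of $M$ has at most two nonzero entries. We call such a row *unbalanced* if it has two positive or two negative entries. An instance with no unbalanced row is *sign-balanced*. They proved that 2-LCP is strongly NP-hard, and that sign-balanced 2-LCP can be solved in $\mathrm{O}(n^3\log n)$ time. In a later paper [14], they parameterized LCP by the sparsity of the rows, of the columns, and of the solution.

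This paper asks *how many unbalanced rows it takes to make 2-LCP hard*. The reduction in [13] uses nine of them for each clause of a formula, and there are reasons to expect a few to be harmless. Without complementarity, systems with two variables per inequality are solvable in strongly polynomial time whatever their signs [7]. Moreover, the algorithm of [13] resembles unit propagation for Horn formulas, and a Horn formula with $k$ additional clauses $x\vee y$ reduces to $2^k$ Horn formulas.

Our first result is that one row is enough.

**Theorem 1.** *2-LCP with exactly one unbalanced row is NP-hard in the strong sense. This holds even if $M\in\{0,\pm1,\pm2\}^{n\times n}$ and $q\in\{0,\pm1\}^n$, and for either sign of the unbalanced row.*

Thus the hard instances differ from polynomially solvable ones in the sign of one entry. The proof uses a single equation $x+y=c$ to guess a whole truth assignment, which is stored in the digits of $x$. Sign-balanced constraints can react to a digit being large, but not to its being small. The equation turns a small digit of $x$ into a large digit of $y$, and it does so in all positions at once.

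The reduction depends on the precise value of $c$. Our second result shows that such a dependence cannot be avoided. For instances of order $n$, we call a random rational number $\varphi$-*spread* if it takes values in $[-1,1]$ and lies in each closed interval of length $2^{-n}$ with probability at most $\varphi2^{-n}$. This is a finite-precision version of having density at most $\varphi$, and it models noise of magnitude about $1/\varphi$. The range $[-1,1]$ is only a normalization, since rows can be scaled.

**Theorem 2.** *Consider 2-LCP in which all unbalanced rows have a nonzero entry in one common column. There is a deterministic algorithm that solves every such instance and has the following property. If the entries of $q$ in the unbalanced rows are independent and $\varphi$-spread, and all other data are fixed arbitrarily, then its expected running time is $\varphi L^{\mathrm{O}(1)}$, where $L$ bounds the encoding length of the instances that can occur.*

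In particular, with one unbalanced row it suffices to perturb a single number of the input. The algorithm adds bisection of the common variable to the simple algorithm of [13]. For the analysis, we associate with the instance a monotone function taking at most $n+2$ values. Each bisection is caused by a jump of this function near a randomly translated line, and few jumps occur there on average.

Theorem 2 is best possible in two respects. By *SETH* we mean the following consequence of the randomized strong exponential time hypothesis (cf. [8]): for no $\varepsilon>0$ can a bounded-error randomized algorithm decide satisfiability of CNF formulas with $\nu$ variables in time $2^{(1-\varepsilon)\nu}$ times a polynomial in the length of the formula. An LCP is *unit* if all entries of $M$ are $0$ or $\pm1$.

**Theorem 3.** *Assume SETH, and consider algorithms for unit 2-LCP that are always correct.*

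*(a) The expected time in Theorem 2 cannot be improved to $\varphi^{1-\varepsilon}L^{\mathrm{O}(1)}$ for any $\varepsilon>0$, even with one unbalanced row.*

*(b) With two unbalanced rows that have no common variable, expected time $L^{\mathrm{O}(1)}$ is impossible, even if their constant terms are independent and uniform on $\{j2^{-n}\mid j\in\mathbb{Z},\ -2^n\le j<2^n\}$.*

Finally, we determine the worst-case complexity of the unit case.

**Theorem 4.** *Consider unit 2-LCP with an integer vector $q$ and $k\ge1$ unbalanced rows. Let $Q$ be the largest $|q_r|$ over the unbalanced rows $r$.*

*(a) It can be solved in $\mathrm{O}((2Q+2)^k\,n^2\log n)$ arithmetic operations.*

*(b) For each fixed $k$, it is NP-hard. Under SETH, it cannot be solved in $(Q+1)^{k-\varepsilon}L^{\mathrm{O}(1)}$ time for any $\varepsilon>0$.*

*(c) If $q$ is written in unary, then deciding solvability is W[P]-complete with parameter $k$.*

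Table 1: Complexity of 2-LCP by the number of unbalanced rows. Bold entries are new.

| unbalanced rows | $0$ | $1$ | fixed $k\ge2$ |
|---|---|---|---|
| 2-LCP | $\mathrm{O}(n^3\log n)$ | **strongly NP-hard** | **strongly NP-hard** |
| unit 2-LCP | $\mathrm{O}(n^2\log n)$ | **NP-hard, pseudo-polynomial** | **NP-hard, pseudo-polynomial** |
| $\varphi$-spread constants | – | **expected time** $\varphi L^{\mathrm{O}(1)}$ | **the same if the rows share a variable, but not in general under SETH** |

Several ingredients come from earlier work. Pardalos and Vavasis [10] and Matsui [9] stored a 0–1 vector in one number to prove hardness of programs with a single nonconvex term. Their reductions use linear forms in many variables, which are not available in 2-LCP. We represent each gate of a circuit by two variables, following Goldschlager [6]. The encoding of $k$ choices by $k\log n$ bits is due to Abrahamson, Downey and Fellows [1]. Theorem 2 is a smoothed analysis in the sense of Spielman and Teng [12], with a perturbation model similar to that of Beier and Vöcking [2].

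The rest of the paper proceeds as follows. Section 2 collects properties of sign-balanced systems. Section 3 encodes circuits and proves Theorem 1. Section 4 presents the algorithm for Theorem 2, and Section 5 bounds its expected running time. Sections 6 and 7 prove Theorems 3 and 4, respectively.

## 2 Sign-balanced systems

### 2.1 Known results

We write $x\wedge y$ and $x\vee y$ for the componentwise minimum and maximum of two vectors. A linear inequality is *sign-balanced* if it has at most one positive and at most one negative coefficient. The following fact is standard.

**Lemma 1.** *A polyhedron defined by sign-balanced inequalities is closed under $\wedge$ and $\vee$.*

*Proof.* Let two vectors satisfy $az_i-a'z_j\ge\beta$, where $a,a'\ge0$. Their minimum agrees with one of them in coordinate $i$, and is no larger than it in coordinate $j$. Their maximum agrees with one of them in coordinate $j$, and is no smaller than it in coordinate $i$. Hence both satisfy the inequality. □

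**Theorem 5** ([13, Theorems 1 and 3])**.** *Sign-balanced 2-LCP of order $n$ is solvable in polynomial time. The number of arithmetic operations can be bounded by $\mathrm{O}(n^3\log n)$, and by $\mathrm{O}(n^2\log n)$ for unit instances.*

We identify row $i$ with the affine function $(Mz+q)_i$, and call $z_i$ its *partner*. We freely add variables and inequalities that carry no complementarity condition, as in [13, Remark 2]. Such a variable is the partner of an identically zero row. Such an inequality receives a new partner that occurs nowhere else, and hence can be set to zero. An equation is added as two inequalities.

### 2.2 Implications

A *rule* on nonnegative real variables is a condition

$$(y_1>\alpha_1\ \text{ and }\ \cdots\ \text{ and }\ y_s>\alpha_s)\ \Longrightarrow\ x\ge y+\beta. \tag{2}$$

Here $y_1,\dots,y_s$ are variables, each of $x$ and $y$ is a variable or the constant $0$, and $\alpha_1,\dots,\alpha_s,\beta$ are integers. We allow $s=0$, so that integer upper and lower bounds are rules.

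**Lemma 2.** *Given a set of rules, one can construct in polynomial time a unit sign-balanced 2-LCP whose solution set projects onto the set of nonnegative vectors satisfying the rules. Each of its nonzero constant terms is, up to sign, a constant of some rule.*

*Proof.* For each rule (2), introduce nonnegative variables $g_1,\dots,g_s,h_0,\dots,h_s$ and the inequalities

$$h_0\ge y+\beta,\qquad x\ge h_s,\qquad g_i\ge y_i-\alpha_i\quad(i=1,\dots,s).$$

In addition, introduce the row $h_{i-1}-h_i$ with partner $g_i$ for $i=1,\dots,s$. All these rows are unit and sign-balanced.

If a solution satisfies all premises of (2), then every $g_i$ is positive. Complementarity gives $h_0=\dots=h_s$, and so $x\ge y+\beta$.

Conversely, let a nonnegative vector satisfy (2). Put $g_i=\max(0,y_i-\alpha_i)$ and $h=\max(0,y+\beta)$. If all premises hold, then $x\ge h$, and we put $h_i=h$ for all $i$. Otherwise, some $g_j$ is zero, and we put $h_i=h$ for $i<j$ and $h_i=0$ for $i\ge j$. In both cases all constraints hold. □

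## 3 NP-hardness for one unbalanced row

### 3.1 Encoding a circuit

One construction yields all our lower bounds. Its parameters are positive integers $k$, $t$ and $m$. For Theorem 1, only $k=t=1$ is needed. Put

$$b=2^t,\qquad B=2kb,\qquad K=2kB=4k^2b,\qquad T=(2k-1)b.$$

We use numbers with $m$ digits in base $K$, each digit being less than $B$. Let $G_0=0$ and $G_l=1+K+\dots+K^{l-1}$ for $l\ge1$. Since $2k(B-1)\le K-1$, we have

$$2k(B-1)G_l\le K^l-1\qquad(l\ge0). \tag{3}$$

Let $\Gamma$ be the set of $\gamma\in\mathbb{Z}^k$ such that $b\le\gamma_i<2b$ for $i<k$ and $\sum_i\gamma_i=T$. Then $|\Gamma|=b^{k-1}$. Every $\gamma\in\Gamma$ satisfies $b\le\gamma_k\le kb$, so all its entries lie in $[b,B-1]$. We call $c\in\mathbb{Z}^k$ a *target* if

$$c=\sum_{l=1}^mK^{l-1}\gamma^l\qquad\text{for some }\gamma^1,\dots,\gamma^m\in\Gamma. \tag{4}$$

There are exactly $b^{(k-1)m}$ targets. Each satisfies $1\le c_i<K^m$ and $\sum_ic_i=TG_m$.

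All circuits below are Boolean, with fan-in at most two. We write $|C|$ for the number of nodes of a circuit $C$, including its inputs.

**Lemma 3.** *Let $C$ be a circuit with $ktm$ inputs. In time $f(k,t)|C|^{\mathrm{O}(1)}$, where $f$ is computable, one can construct a unit sign-balanced 2-LCP $S(C)$ with distinguished variables $u_1,\dots,u_{2k}$ such that the following hold.*

*(a) If $S(C)$ has a solution with $u_1+\dots+u_{2k}>TG_m-1$, then $C$ is satisfiable.*

*(b) If $C$ is satisfiable, then for every target $c$, $S(C)$ has a solution with $u_i+u_{k+i}=c_i$ for $i=1,\dots,k$.*

*(c) The constant terms of $S(C)$ are integers of absolute value at most $K^m$.*

*Proof.* By Lemma 2, it suffices to give a set of rules. Let

$$D=\Big\{\delta\in\{0,\dots,B-1\}^{2k}\ \Big|\ \sum_i\delta_i=T\Big\}.$$

For $\delta\in D$, let $\lambda(\delta)\in\{0,1\}^{kt}$ be the concatenation of the $t$-bit expansions of $\delta_1\bmod b,\dots,\delta_k\bmod b$. Index the inputs of $C$ by the pairs $(l,j)$ with $1\le l\le m$ and $1\le j\le kt$.

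We use variables $u^l_i$ for $0\le l\le m$ and $1\le i\le2k$, where $u_i=u_i^m$. We also use two variables $v_{g,0}$ and $v_{g,1}$ for each node $g$ of $C$. For $1\le l\le m$ and $\delta\in D$, let $\Pi(l,\delta)$ be the premise

$$u^l_i>(\delta_i-1)K^{l-1}+(B-1)G_{l-1}\qquad\text{for all }i=1,\dots,2k.$$

For all such $l$ and $\delta$, we impose

$$u^l_i\le(B-1)G_l\qquad(i=1,\dots,2k), \tag{5}$$

$$\Pi(l,\delta)\ \Longrightarrow\ u^{l-1}_i\ge u^l_i-\delta_iK^{l-1}\qquad(i=1,\dots,2k), \tag{6}$$

$$\Pi(l,\delta)\ \Longrightarrow\ v_{(l,j),\lambda(\delta)_j}\ge1\qquad(j=1,\dots,kt). \tag{7}$$

For each gate $g$ with predecessors $g',g''$, and all $e',e''\in\{0,1\}$, let $e$ be the value of $g$ on $(e',e'')$, and impose

$$(v_{g',e'}>0\ \text{ and }\ v_{g'',e''}>0)\ \Longrightarrow\ v_{g,e}\ge1. \tag{8}$$

Gates with fewer predecessors have correspondingly fewer premises. Finally, we impose $v_{o,0}\le0$ for the output node $o$. The time bound and (c) follow from $|D|\le B^{2k}$ and (3).

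To prove (a), we show by downward induction on $l$ that

$$\sum_iu^l_i>TG_l-1, \tag{9}$$

and that $\Pi(l,\delta^l)$ holds for some $\delta^l\in D$ when $l\ge1$. For $l=m$, inequality (9) is the assumption. Suppose that (9) holds for some $l\ge1$. Let $d_i$ be the least nonnegative integer with

$$u^l_i\le d_iK^{l-1}+(B-1)G_{l-1}.$$

By (5), we have $d_i\le B-1$. If $\sum_id_i\le T-1$, then (3) gives

$$\sum_iu^l_i\le(T-1)K^{l-1}+K^{l-1}-1\le TG_l-1,$$

which contradicts (9). Hence $\sum_id_i\ge T$, and there is $\delta^l\in D$ with $\delta^l\le d$. The $i$th inequality of $\Pi(l,\delta^l)$ holds by the minimality of $d_i$ if $\delta^l_i\ge1$. It also holds if $\delta^l_i=0$, because its right-hand side is then negative by (3). Summing (6) over $i$ now gives (9) for $l-1$, which completes the induction.

Assign the value $\lambda(\delta^l)_j$ to the input $(l,j)$. By (7) and (8), we have $v_{g,e}\ge1$ whenever the node $g$ takes the value $e$ under this assignment. Since $v_{o,0}=0$, the output is $1$. This proves (a).

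To prove (b), fix a satisfying assignment and a target (4). For each $l$, let $\sigma^l\in\{0,\dots,b-1\}^k$ be the vector whose binary digits are the values of the inputs $(l,1),\dots,(l,kt)$. Then $\delta^l=(\sigma^l,\gamma^l-\sigma^l)$ belongs to $D$, and $\lambda(\delta^l)$ lists these values. Put

$$u^l=\sum_{j=1}^lK^{j-1}\delta^j\qquad(l=0,\dots,m).$$

Put $v_{g,e}=1$ if $g$ takes the value $e$, and $v_{g,e}=0$ otherwise. Then (5), (8) and $v_{o,0}\le0$ hold, and $u_i+u_{k+i}=c_i$.

It remains to check (6) and (7). Since $u^l_i\le\delta^l_iK^{l-1}+(B-1)G_{l-1}$, the premise $\Pi(l,\delta)$ implies $\delta\le\delta^l$. All vectors of $D$ have the same sum, so it implies $\delta=\delta^l$. For this $\delta$, the conclusions of (6) and (7) hold by construction. □

### 3.2 Proof of Theorem 1

We reduce from circuit satisfiability. Given a circuit $C$ with $m$ inputs, apply Lemma 3 with $k=t=1$, and let $c=TG_m$ be the unique target. The following three statements are equivalent:

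- $C$ is satisfiable;
- $S(C)$ has a solution with $u_1+u_2=c$;
- $S(C)$ has a solution with $u_1+u_2\ge c$.

We next remove the large constants. Let $x$ be a nonnegative variable, and let $\beta=\sum_{j<l}\beta_j2^j$ with $\beta_j\in\{0,1\}$. Consider the sign-balanced equations

$$x_0=x,\qquad x'_l=x_l,\qquad x_j=2x_{j+1},\quad x'_j=2x'_{j+1}+\beta_j\quad(0\le j<l). \tag{10}$$

They have a unique solution in the new variables. It is nonnegative, and satisfies $x_l=x/2^l$ and $x'_0=x+\beta$. Thus we can divide a variable by a power of two, or add a nonnegative integer to it, using coefficients in $\{0,\pm1,\pm2\}$ and constants in $\{0,\pm1\}$.

After adding a variable that is fixed to zero, we can write each row of $S(C)$ with a nonzero constant as $x-y+\beta$. If $\beta>0$, replace it by $x'-y$, where $x'=x+\beta$ is defined by (10). If $\beta<0$, replace it by $x-y'$, where $y'=y+|\beta|$. The value of the row is unchanged.

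Choose the least $l$ with $2^l\ge c$. Using (10), define variables

$$z_1=u_1/2^l,\qquad z_2=(u_2+2^l-c)/2^l.$$

Then $z_1+z_2-1=(u_1+u_2-c)/2^l$. The instance constructed so far is sign-balanced and has polynomial size. Finally, add either the row $z_1+z_2-1$ or the row $1-z_1-z_2$, with a new partner that is required to be at least $1$. In both cases, complementarity forces $u_1+u_2=c$. The resulting instance has the form stated in Theorem 1, and it is solvable if and only if $C$ is satisfiable. □

Omitting the last step gives a result on optimization in the sign-balanced case.

**Corollary 1.** *Maximizing the sum of two variables over the solution set of a sign-balanced 2-LCP is NP-hard in the strong sense.*

## 4 Algorithm for unbalanced rows with a common variable

In this section and the next, we assume that every unbalanced row involves $z_1$. For $J\subseteq[n]=\{1,\dots,n\}$ and an interval $X$, define

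$$F(J,X)=\{z\ge0\mid Mz+q\ge0,\ (Mz+q)_J=0,\ z_1\in X\}.$$

A point of $F(J,X)$ that vanishes outside $J$ solves $\mathrm{LCP}(M,q)$.

If the instance is solvable, then some solution is a vertex of $\{z\in F(J,\mathbb{R})\mid z_j=0\ (j\notin J)\}$ for some $J$. By Cramer's rule, there is a fixed polynomial $p_0$ such that the entries of this vertex are at most

$$U=2^{p_0(\mathrm{size}(M))}\max(1,\|q\|_\infty),$$

where $\mathrm{size}(M)$ is the encoding length of $M$. Note that $U$ does not change when entries of $q$ vary within $[-1,1]$.

The simple algorithm of [13] repeatedly finds a variable that must be positive, and turns its row into an equation. An unbalanced row can make this process stall. For example, $z_1+z_2\ge1$ allows each of the two variables to vanish, but not both. When this happens, we bisect the range of $z_1$.

**Algorithm 1.** Call $\mathrm{Search}([0,U])$. If the call returns, report that there is no solution.

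**Procedure** $\mathrm{Search}(X)$

**Step 1.** $J:=\emptyset$.

**Step 2.** If $F(J,X)=\emptyset$, then return.

**Step 3.** If some $z\in F(J,X)$ vanishes outside $J$, then output $z$ and stop the whole algorithm.

**Step 4.** If there is $j\notin J$ such that no $z\in F(J,X)$ has $z_j=0$, then add $j$ to $J$ and go to Step 2.

**Step 5.** Split $X$ into two closed intervals $X'$ and $X''$ of equal length. Call $\mathrm{Search}(X')$ and $\mathrm{Search}(X'')$, and return.

We say that $X$ is *split* if $\mathrm{Search}(X)$ reaches Step 5. In that case $J\ne[n]$, because Steps 2 and 3 were passed.

**Lemma 4.** *Algorithm 1 is correct, and its recursion depth is $L^{\mathrm{O}(1)}$. Each call takes $L^{\mathrm{O}(1)}$ time, not counting recursive calls.*

*Proof.* During a call, every solution $z$ with $z_1\in X$ belongs to $F(J,X)$. Indeed, this holds for $J=\emptyset$, and when $j$ is added, we have $z_j>0$ and hence $(Mz+q)_j=0$. Therefore Step 2 discards no solution. Since Step 3 outputs only solutions, the algorithm is correct if it terminates.

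Suppose that $X$ is split, and let $J$ be the set at Step 5. For $j\notin J$, put

$$X_j=\{z_1\mid z\in F(J,\mathbb{R}),\ z_j=0\}.$$

Each $X_j$ is a closed interval, and it meets $X$ because Step 4 found no index.

We claim that two of these intervals are disjoint. Otherwise, $X$ and the $X_j$ intersect pairwise, and so they have a common point $\xi$. For each $j\notin J$, choose $z^j\in F(J,\{\xi\})$ with $z^j_j=0$. Once $z_1$ is fixed to $\xi$, all constraints are sign-balanced. By Lemma 1, the vector $\bigwedge_{j\notin J}z^j$ belongs to $F(J,\{\xi\})$. It vanishes outside $J$, so the algorithm would have stopped at Step 3. This proves the claim.

The interval $X$ contains the gap between two disjoint intervals $X_j$ and $X_{j'}$. The endpoints of the gap are distinct optimal values of linear programs whose data are taken from $M$ and $q$. They have encoding length $L^{\mathrm{O}(1)}$ [11, Chapter 10], so $X$ has length at least $2^{-L^{\mathrm{O}(1)}}$. Since $\log U\le L^{\mathrm{O}(1)}$, the depth is $L^{\mathrm{O}(1)}$. Finally, each call solves $\mathrm{O}(n^2)$ linear feasibility problems of size $L^{\mathrm{O}(1)}$. □

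## 5 Expected running time

It remains to count the split intervals. Let $R$ be the set of unbalanced rows, and let $k=|R|$. Write each row $r\in R$ as

$$\sigma_r(a_rz_1+a'_rz_{j(r)}-c_r),\qquad\text{where }\sigma_r\in\{\pm1\},\quad a_r,a'_r>0,\quad c_r=-\sigma_rq_r.$$

In the setting of Theorem 2, the $c_r$ are independent and $\varphi$-spread.

### 5.1 A monotone function

We first separate the random data from the rest. For each $r\in R$, introduce a variable $y_r$ that is unrestricted in sign. Put

$$w_i(z,y)=(Mz+q)_i\quad(i\notin R),\qquad w_r(z,y)=\sigma_r(a'_rz_{j(r)}-y_r)\quad(r\in R).$$

For $J\subseteq[n]$, define

$$E_J=\{(z,y)\mid z\ge0,\ w(z,y)\ge0,\ w_J(z,y)=0\},$$

$$P_J=\{(z,y)\in E_J\mid z_j=0\text{ for all }j\notin J\}.$$

These polyhedra do not depend on the $c_r$. By Lemma 1, they are closed under $\wedge$ and $\vee$.

Let $\pi(z,y)=(z_1,y)\in\mathbb{R}^{1+k}$. For $\xi\in\mathbb{R}$, let $y(\xi)=(c_r-a_r\xi)_{r\in R}$ and $\ell(\xi)=(\xi,y(\xi))$. Thus $\ell$ parameterizes a line with a fixed direction and a random position. Through the map $z\mapsto(z,y(z_1))$, we identify

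$$F(J,X)=\{p\in E_J\mid\pi(p)\in\ell(X)\}. \tag{11}$$

For $v\in\mathbb{R}^{1+k}$, define

$$\rho(v)=\min\{|J|\mid\pi(p)\ge v\text{ for some }p\in P_J\},$$

with $\rho(v)=n+1$ if there is no such $J$. The function $\rho$ is nondecreasing in every coordinate and takes values in $\{0,\dots,n+1\}$.

**Lemma 5.** *If $X=[\xi,\xi']$ is split, then $\rho(\xi,y(\xi'))<\rho(\xi',y(\xi))$.*

*Proof.* Put $v^-=(\xi,y(\xi'))$ and $v^+=(\xi',y(\xi))$. Every $v\in\ell(X)$ satisfies $v^-\le v\le v^+$. Let $J$ be the set at Step 5. We show that $\rho(v^-)\le|J|<\rho(v^+)$.

For each $j\notin J$, there is a point $p^j\in F(J,X)$ with $z_j=0$. The minimum of these points belongs to $P_J$, and its image under $\pi$ is at least $v^-$. Hence $\rho(v^-)\le|J|$.

The second inequality is clear if $\rho(v^+)=n+1$. Otherwise, let $I\subseteq[n]$ and $p\in P_I$ satisfy $\pi(p)\ge v^+$. It suffices to prove $J\subsetneq I$. We use the following observation.

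> If $J'\subseteq I$ and $F(J',X)\ne\emptyset$, then $F(J',X)$ has a point with $z_j=0$ for all $j\notin I$.

Indeed, take any $p'\in F(J',X)$. Since $p\in E_I\subseteq E_{J'}$, we have $p\wedge p'\in E_{J'}$. Since $\pi(p)\ge v^+\ge\pi(p')$, we have $\pi(p\wedge p')=\pi(p')$. By (11), the point $p\wedge p'$ belongs to $F(J',X)$, and it has $z_j=0$ for all $j\notin I$.

The call starts with the empty set. By the observation, as long as the current set is contained in $I$, Step 4 can add only elements of $I$. Thus $J\subseteq I$. If $J=I$, then the observation shows that the algorithm would have stopped at Step 3. Hence $J\subsetneq I$. □

We also need to know where $\rho$ can jump. For each nonempty $P_J$, let $\theta(J)\in(\mathbb{R}\cup\{+\infty\})^{1+k}$ be the coordinatewise supremum of $\pi(P_J)$.

**Lemma 6.** *Each $\theta(J)$ is nonnegative. Moreover, $\rho(v)$ is the least $|J|$ such that $P_J\ne\emptyset$ and $v\le\theta(J)$, or $n+1$ if there is no such $J$.*

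*Proof.* The first coordinate of $\theta(J)$ is nonnegative because $z_1\ge0$. Suppose that a point of $P_J$ has $y_r<0$. Then $a'_rz_{j(r)}-y_r>0$, which implies $\sigma_r=1$ and $r\notin J$. Raising $y_r$ to $0$ therefore keeps the point in $P_J$. This proves the first statement.

A linear function that is bounded above on a nonempty polyhedron attains its supremum. Hence, if $v\le\theta(J)$, then for each coordinate some point of $\pi(P_J)$ is at least $v$ in that coordinate. Since $P_J$ is closed under $\vee$, it has a point $p$ with $\pi(p)\ge v$. The converse is clear, and the second statement follows. □

### 5.2 Counting the split intervals

The next bound does not depend on the number of intervals in the partition.

**Lemma 7.** *Let $0=\xi_0<\xi_1<\dots<\xi_N$ be fixed. If the $c_r$ are independent and $\varphi$-spread, then*

$$\mathbb{E}\sum_{i=1}^N\Big(\rho(\xi_i,y(\xi_{i-1}))-\rho(\xi_{i-1},y(\xi_i))\Big)\le(n+1)\big(1+2k(k+2)\varphi\big).$$

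*Proof.* The $i$th term equals $A_i+A'_i+A''_i$, where

$$\begin{aligned}
A_i&=\rho(\ell(\xi_i))-\rho(\ell(\xi_{i-1})),\\
A'_i&=\rho(\xi_i,y(\xi_{i-1}))-\rho(\xi_i,y(\xi_i)),\\
A''_i&=\rho(\xi_{i-1},y(\xi_{i-1}))-\rho(\xi_{i-1},y(\xi_i)).
\end{aligned}$$

The sum of the $A_i$ telescopes, and is at most $n+1$.

In $A'_i$ and $A''_i$, we pass from $y(\xi_{i-1})$ to $y(\xi_i)$ one coordinate at a time, in a fixed order. This writes $\sum_i(A'_i+A''_i)$ as a total of $2k$ sums of the form

$$W=\sum_{i=1}^N\big(g_i(c_r-a_r\xi_{i-1})-g_i(c_r-a_r\xi_i)\big),$$

where $r\in R$, and $g_i$ is obtained from $\rho$ by fixing the $k$ coordinates other than $y_r$. The value of each fixed coordinate is monotone in $i$ and does not depend on $c_r$. It suffices to show that $\mathbb{E}W\le(n+1)(k+2)\varphi$.

Condition on all $c_{r'}$ with $r'\ne r$, so that the functions $g_i$ are determined. By Lemma 6, $g_i$ depends only on the comparisons of the $k$ fixed coordinates with the corresponding coordinates of the at most $2^n$ vectors $\theta(J)$. Each comparison changes its outcome at most once as $i$ increases. Hence $\{1,\dots,N\}$ can be divided into at most $k2^n+1$ blocks of consecutive indices, on each of which $g_i$ is a single function $g$. By Lemma 6, $g$ is constant on $(-\infty,0]$.

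Consider a block whose intervals have union $[\xi,\xi']$. Its contribution to $W$ telescopes to $g(c_r-a_r\xi)-g(c_r-a_r\xi')$. This is the number of $e\in\{1,\dots,n+1\}$ such that

$$g(c_r-a_r\xi')<e\le g(c_r-a_r\xi). \tag{12}$$

Let $\tau_e=\sup\{x\mid g(x)<e\}$, which does not depend on $c_r$. If (12) holds, then $c_r-a_r\xi'\le\tau_e\le c_r-a_r\xi$. Moreover, $\tau_e\ge0$, because $g$ is nondecreasing and constant on $(-\infty,0]$. Since $c_r\le1$, it follows that

$$c_r-\tau_e\in[a_r\xi,a_r\xi']\cap[0,1].$$

Let $\mu$ be the length of the set on the right. It can be covered by at most $2^n\mu+1$ closed intervals of length $2^{-n}$, so (12) has probability at most $\varphi(\mu+2^{-n})$. The lengths $\mu$ of all blocks sum to at most $1$. Therefore

$$\mathbb{E}W\le(n+1)\varphi\big(1+(k2^n+1)2^{-n}\big)\le(n+1)(k+2)\varphi.\qquad\square$$

*Proof of Theorem 2.* The intervals at recursion depth $h$ belong to the partition of $[0,U]$ into $2^h$ equal parts. This partition does not depend on the random entries. All terms of the sum in Lemma 7 are nonnegative, and each split interval contributes at least $1$ by Lemma 5. Hence the expected number of split intervals at depth $h$ is at most $(n+1)(1+2k(k+2)\varphi)$.

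This is $\mathrm{O}(\varphi n^3)$, because $k\le n$ and the definition of $\varphi$-spread forces $\varphi\ge1/2$. The number of calls is at most one plus twice the number of split intervals. The theorem now follows from Lemma 4. □

## 6 Lower bounds for perturbed instances

In this section, we prove Theorem 3. Let $k\in\{1,2\}$, and let $t$ be a constant, to be chosen below. Then $K$ is a power of two. Given a CNF formula, we regard it as a circuit $C$ with $\nu=ktm$ inputs, adding fewer than $kt$ dummy inputs if necessary.

Divide all constant terms of $S(C)$ by $K^m$, which divides its solutions by $K^m$. Add the $k$ unbalanced inequalities

$$u_i+u_{k+i}-\eta_i\ge0\qquad(i=1,\dots,k). \tag{13}$$

By adding unused variables, we may assume that the order $n$ satisfies $2^n\ge2K^m$. We let each $\eta_i$ range over the set $\Lambda$ of integer multiples of $2^{-n}$ in $(-1,1]$. The instance is unit, and its encoding length is polynomial in $|C|$.

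Call $\eta\in\Lambda^k$ *faithful* if there is a target $c$ with

$$c_i-1/k<K^m\eta_i\le c_i\qquad(i=1,\dots,k). \tag{14}$$

For a faithful $\eta$, the instance is solvable if and only if $C$ is satisfiable. Indeed, summing (13) and using (14) gives the hypothesis of Lemma 3(a) before scaling, and the converse follows from Lemma 3(b).

For a given target, (14) leaves exactly $2^n/(kK^m)$ values for each $\eta_i$, and different targets give disjoint sets of vectors. Hence a uniformly random faithful vector can be sampled in polynomial time, by first choosing $\gamma^1,\dots,\gamma^m\in\Gamma$ uniformly.

*Proof of Theorem 3.* (a) Suppose that expected time $\varphi^{1-\varepsilon}L^{\mathrm{O}(1)}$ is possible, where we may assume $\varepsilon<1$. Take $k=1$, and choose $t$ with $(1-\varepsilon)(t+2)<t$. A closed interval of length $2^{-n}$ contains at most two points of $\Lambda$. Thus a uniformly random faithful $\eta_1$ is $\varphi$-spread with $\varphi=2K^m=2^{(t+2)m+1}$. Sampling $\eta_1$ and running the algorithm decides satisfiability of $C$ in expected time

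$$2^{(1-\varepsilon)(t+2)\nu/t}\,|C|^{\mathrm{O}(1)}.$$

Stopping after three times this bound gives a bounded-error algorithm by Markov's inequality. This contradicts SETH.

(b) Take $k=2$ and $t=16$, so that $b=2^{16}$, $K=2^{20}$ and $\nu=32m$. The two rows (13) have no common variable. If $\eta$ is uniform on $\Lambda^2$, then their constant terms $-\eta_1,-\eta_2$ have the distribution in the statement. There are $b^m$ targets, and $|\Lambda|=2^{n+1}$. Hence $\eta$ is faithful with probability

$$b^m(4K^m)^{-2}=2^{-24m-4}=2^{-3\nu/4-4}.$$

Suppose that an algorithm has expected time $L^{\mathrm{O}(1)}$. Its expected time conditioned on $\eta$ being faithful is then at most $2^{3\nu/4+4}L^{\mathrm{O}(1)}$. Sampling a faithful $\eta$ and running the algorithm contradicts SETH as in (a). □

**Remark 1.** Theorem 3(b) concerns the expectation, and the faithful vectors in its proof are exponentially rare. We do not know whether, for every fixed number of unbalanced rows, some exact algorithm runs in time polynomial in $L$, $\varphi$ and $1/\delta$ with probability at least $1-\delta$.

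## 7 Unit 2-LCP with $k$ unbalanced rows

In this section, we prove Theorem 4. We begin with a standard half-integrality property.

**Lemma 8.** *A solvable unit 2-LCP with an integer vector $q$ has a solution in $\frac12\mathbb{Z}^n$.*

*Proof.* As in Section 4, some solution is a vertex of a polyhedron obtained by fixing the complementarity pattern. It is the unique solution of a system of equations, each having one or two coefficients $\pm1$ and an integer constant. Join two variables if they occur in a common equation, and choose a variable $\zeta$ in a connected component. The equations of a spanning tree express every variable of the component as $\pm\zeta$ plus an integer. By uniqueness, some further equation determines $\zeta$. After substitution, it says that $\zeta$ or $2\zeta$ equals an integer. □

We use two facts about W[P]; see [5, Chapter 3]. First, a problem with parameter $k$ belongs to W[P] if it is accepted in nondeterministic polynomial time with $\mathrm{O}(k\log L)$ nondeterministic bits. Second, it is W[P]-complete, under reductions running in time $f(k)L^{\mathrm{O}(1)}$, to decide whether a circuit has a satisfying assignment with exactly $k$ ones.

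*Proof of Theorem 4.* (a) For each unbalanced row $r$, choose one of its two variables, say $z_{i(r)}$, and guess a value

$$\xi_r\in\{0,\tfrac12,1,\dots,Q,Q+\tfrac12\}.$$

Add the constraint $z_{i(r)}=\xi_r$ if $\xi_r\le Q$, and $z_{i(r)}\ge\xi_r$ otherwise. Then substitute $\xi_r$ for $z_{i(r)}$ in row $r$.

In the first case, the value of the row is unchanged. In the second case, $\xi_r>|q_r|$. For every $z\ge0$ with $z_{i(r)}\ge\xi_r$, the old and new rows are then both positive or both negative. Hence the solutions of the new instance are exactly the solutions of the old one that satisfy the added constraints.

By Lemma 8, the given instance is solvable if and only if one of the $(2Q+2)^k$ new instances is. Each new instance is unit and sign-balanced, and has order at most $3n$. Theorem 5 gives the stated bound.

(b) Fix $k$ and $t$. Given a circuit $C$, pad its number of inputs to $\nu=ktm$. Choose any target $c$, and add to $S(C)$ the inequalities

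$$u_i+u_{k+i}\ge c_i\qquad(i=1,\dots,k). \tag{15}$$

By Lemma 3, the result is solvable if and only if $C$ is satisfiable. It is unit, has $k$ unbalanced rows, and satisfies $Q+1\le K^m$. This proves NP-hardness.

For $0<\varepsilon<k$, we have

$$(Q+1)^{k-\varepsilon}\le2^{\kappa\nu},\qquad\text{where }\kappa=\frac{(k-\varepsilon)(t+\log_2(4k^2))}{kt}.$$

For a sufficiently large constant $t$, we have $\kappa<1$. Hence running time $(Q+1)^{k-\varepsilon}L^{\mathrm{O}(1)}$ would contradict SETH.

(c) If $q$ is written in unary, then the guesses in (a) take $\mathrm{O}(k\log L)$ bits, and the remaining instance is solved in polynomial time by Theorem 5. Thus the problem belongs to W[P].

For hardness, let $C_0$ be a circuit with $N\ge2$ inputs, for which we seek a satisfying assignment with exactly $k\ge1$ ones. Put

$$t=\lceil\log_2(4k^2)\rceil,\qquad m=\lceil(\log_2N)/t\rceil.$$

Then $N\le b^m\le bN$ and $K\le b^2$. Let $C$ be a circuit that reads $k$ numbers of $tm$ bits each, and accepts if they are distinct input positions of $C_0$ whose characteristic vector satisfies $C_0$. It can be constructed in time polynomial in $k$ and $|C_0|$.

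The instance consisting of $S(C)$ and (15) has $k$ unbalanced rows, and is solvable if and only if $C_0$ has the required assignment. Its constants have absolute value at most $K^m\le(bN)^2$. Since $t$ and $b$ depend only on $k$, the instance can be written with unary constants in time $f'(k)|C_0|^{\mathrm{O}(1)}$ for a computable function $f'$. This proves W[P]-hardness. □
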